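# EXACT THREE-POINT CERTIFICATES FOR ASYMMETRIC ENERGY MINIMIZERS OF ARBITRARILY LARGE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the two-sphere, three-point semidefinite bounds have solved energy minimization problems for a few small, symmetric configurations. We ask whether, for a fixed potential, such successes must stop as the number $N$ of points grows. They need not. Consider a Baire-typical smooth repulsive potential, or a Baire-typical smooth positive definite one. For a set of $N$ of upper density one, the minimizer is unique up to congruence, has no symmetry, and has an exact three-point sum-of-squares certificate, although the two-point bound is not sharp. For another set of upper density one, the three-point bound has a positive gap, whatever the degree. The main step shows that, for each $N\ge6$, almost every $N$-point configuration minimizes a potential whose exact certificate survives all small $C^2$ perturbations. We do not decide the question for the Coulomb potential itself.

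## 1. Introduction

**1.1. Sharp bounds as exceptional events.** Xie [15] solves the Thomson problem for nine and ten points using three-point certificates whose duality gap is below $10^{-50}$. Each minimizer is fixed by symmetry up to one parameter, and the method needs a relaxation that is numerically tight. For eleven points, where the minimizer has five parameters, the computed three-point bounds miss by about $4\cdot10^{-2}$ [16].

This suggests that tightness depends on small size and high symmetry, especially since the relaxation does not explicitly require the Gram matrix to have rank three. We test this expectation. *Can three-point certificates solve the problem for one repulsive potential and infinitely many $N$, beyond the reach of two-point bounds? Can they do so at minimizers without symmetry?*

**1.2. Approach: independent angles in place of symmetry.** The construction has four steps.

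1. *Independence.* The angles associated with a generic configuration satisfy only the obvious integer relations. The same holds for suitable spherical designs.
2. *Kernels of high level.* By Kronecker's approximation theorem, the phases in the circle kernels become free variables. The kernels then exclude false triangles and enforce the rank condition to first order.
3. *Stability.* The kernels can therefore absorb any small perturbation of a potential with wells at the given inner products.
4. *Category.* Arbitrarily shallow wells select one design among all large designs. Baire's theorem combines infinitely many such selections.

**1.3. Main results.** For $X=(x_0,\dots,x_{N-1})\in(\mathbb S^2)^N$ and a potential $f:[-1,1)\to\mathbb R$, put
$$t_{ij}=x_i\cdot x_j,\qquad E_f(X)=\sum_{i<j}f(t_{ij}),\qquad C_N=\binom N2.$$
Let $E_N^*(f)$ be the infimum over configurations of distinct points. Congruence means equality up to $O(3)$ and relabeling. Write
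$$\Delta=1+2uvt-u^2-v^2-t^2,\qquad D=[-1,1]^3\cap\{\Delta\ge0\},$$
and $\bar h=(h(u)+h(v)+h(t))/3$. A *three-point certificate* for $E_N^*(f)\ge U$ is a polynomial identity
$$\bar h-U/C_N=\mathcal K+W,\tag{1}$$
where $h\le f$ on $[-1,1)$, $W\ge0$ on $D$, and $\mathcal K$ is a finite sum of the kernels recalled in Section 2. Let $U_3(f,N)$ be the supremum of $U$ over certificates of all degrees. Let $U_2(f,N)$ be the two-point bound, also recalled there.

Call $N$ *exact* for $f$ if both of the following hold.

- There is a minimizer, unique up to congruence. Its $C_N$ inner products are distinct and its symmetry group is trivial.
- There is a certificate with $U=E_N^*(f)$ and $W=\operatorname{Sym}(\sigma_0+(1-u^2)\sigma_1+\Delta\sigma_2)$, where the $\sigma_j$ are sums of squares and Sym averages over permutations of $(u,v,t)$.

The second condition asks for an identity of the form [15, (18)] with real coefficients, zero residual and no separation cutoff.

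We consider two complete metrizable spaces of potentials.

- For a fixed $r\ge1$, let $\mathcal R_r$ consist of the smooth functions on $[-1,1)$ with $f',\dots,f^{(r)}\ge0$. The topology is uniform convergence of each derivative on compact subsets. This space contains the Coulomb potential.
- Let $\mathcal P\subset C^\infty[-1,1]$ consist of the functions whose Legendre coefficients of positive degree are nonnegative.

**Theorem 1.1.** *Let $\mathcal F$ be $\mathcal R_r$ or $\mathcal P$. For every $f$ in a dense $G_\delta$ subset of $\mathcal F$, each of the sets*
$$\{N: N\text{ is exact for }f\text{ and }U_2(f,N)<E_N^*(f)\},\qquad \{N:U_3(f,N)<E_N^*(f)\}$$
*has upper density one.*

**Theorem 1.2.** *Let $N\ge6$. For almost every $X\in(\mathbb S^2)^N$, the potential $\omega_X(t)=\prod_{i<j}(t-t_{ij})^2$, which is minimized by $X$, has a neighborhood in $C^2[-1,1]$ on which $N$ is exact. On a dense open subset of this neighborhood, $U_2(f,N)<E_N^*(f)$.*

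**1.4. Contributions.**

- *Infinitely many sharp cases for one potential.* To our knowledge, no potential on $\mathbb S^2$ was known for which the three-point bound is sharp, and the two-point bound is not, for infinitely many $N$.
- *Stable sharpness without symmetry.* In Theorem 1.2 the certificate follows a minimizer that moves with the potential and has no symmetry to reduce its $2N-3$ degrees of freedom.
- *Recovery inside the relaxation.* In [15] the rank condition and the local analysis are supplied after the certificate. At generic configurations the kernels can do this work themselves (Proposition 4.1).

**1.5. Related work.** *Sharp bounds.* The two-point energy bound is due to Yudin [17]. Three-point bounds on spheres are due to Bachoc and Vallentin [1] and, for energy, to Cohn and Woo [6], whose extensive search found only one new sharp case. Further exact certificates appear in [5]. Closest to our stability result, Kryvonos, Liehr and Taylor [8] certify a moving eight-point antiprism over an interval of Riesz exponents. Stability of semidefinite relaxations of quadratic programs is studied in [3].

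*Designed potentials.* Cohn and Kumar [4] characterize the configurations that are unique ground states of some potential. Adding wells to a polynomial minimized by designs is their device, and it gives sharp two-point bounds. Our concern is what survives a perturbation that destroys the two-point certificate. Reconstruction of generic configurations from unlabeled distances is due to Boutin and Kemper [2].

*Positivity and gaps.* We obtain sums of squares from a theorem of Scheiderer and Marshall [11, 9]. Generic finite convergence is known for the Lasserre hierarchy [10], whereas here the number of points in the relaxation stays equal to three. Our gap construction adapts Grigoriev's knapsack functional [7].

**1.6. Organization.** Section 2 recalls the kernels, and Section 3 constructs generic designs. Section 4 analyzes the kernels at a generic configuration. Section 5 builds the certificates and proves Theorem 1.2. Section 6 constructs gaps, and Section 7 proves Theorem 1.1. Section 8 discusses the scope of the results.

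## 2. Positive kernels and summation identities

**2.1. Two-point positivity.** Let $L_l$ be the Legendre polynomials, with $L_l(1)=1$. The sums $S_l(X)=\sum_{i,j}L_l(t_{ij})$ are nonnegative. They vanish for $1\le l\le m$ exactly when $X$ is an *$m$-design*, that is, when $X$ averages all polynomials of degree at most $m$ correctly.

Call a polynomial $P=\sum c_lL_l$ *positive definite* if $c_l\ge0$ for $l\ge1$. In that case
$$E_P(X)=B_N(P)+\frac12\sum_{l\ge1}c_lS_l(X),\qquad B_N(P)=C_Nc_0-\frac N2\sum_{l\ge1}c_l.\tag{2}$$
The bound $U_2(f,N)$ is the supremum of $B_N(P)$ over positive definite $P\le f$.

**2.2. Three-point positivity.** Put $\chi(\psi)=\exp(\sqrt{-1}\,\psi)$. Identify each plane $x_i^\perp$, oriented by $x_i$, with $\mathbb C$. The projection of $x_j$ to this plane is $z_{ij}=(1-t_{ij}^2)^{1/2}\chi(\theta_{ij})$. There are polynomials $Q_k$ with $Q_k(t_{ij},t_{il},t_{jl})=\operatorname{Re}(z_{ij}^k\bar z_{il}^{\,k})$. For a real polynomial $p$, put $A=\operatorname{Sym}(p(u)p(v)Q_k)$ and define the *kernel of level $k$*
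$$K_{k,p}=(N-2)A+A(u,u,1)+A(v,v,1)+A(t,t,1)+\frac{A(1,1,1)}{N-1}.$$
For a symmetric function $G$, let $\langle G\rangle_X=\sum_{i<j<l}G(t_{ij},t_{il},t_{jl})$. Counting repeated indices gives [15, Lemma 4.1]
$$\langle\bar h\rangle_X=\frac{N-2}3E_h(X),\qquad \langle K_{k,p}\rangle_X=\frac{N-2}6\sum_i\Big|\sum_jp(t_{ij})z_{ij}^k\Big|^2.\tag{3}$$
Thus (1) implies $E_N^*(f)\ge U$.

For $k\ge1$ put $a(t)=p(t)(1-t^2)^{k/2}$. A triple in $D$ with $\Delta>0$ defines a spherical triangle, and
$$\frac{3K_{k,p}}{N-2}=\sum_{\text{corners}}\Big(a(u)a(v)\cos k\theta+\frac{a(u)^2+a(v)^2}{2(N-2)}\Big).\tag{4}$$
Here $\theta$ is the angle at a corner, and $u,v$ are the inner products on the two adjacent sides.

The Legendre addition formula has the form $L_l(t)=\sum_{k=0}^lp_{lk}(u)p_{lk}(v)Q_k$, with real polynomials $p_{lk}$. It gives
$$\bar L_l+\frac1{N-1}=\frac1N\sum_{k=0}^lK_{k,p_{lk}}.\tag{5}$$
In particular, the Legendre kernels of [15] are sums of our kernels.

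**2.3. Persistence and labeling.** Suppose that $N\ge3$ and that the inner products of $X$ are distinct and lie in $(-1,1)$. Call $K_{k,p}$ *persistent* at $X$ if $p$ extends to a continuous family $p_Y$ of bounded degree with $\langle K_{k,p_Y}\rangle_Y=0$ for all $Y$ near $X$.

For phases $\psi=(\psi_{ij})_{i\ne j}$ define the real linear map
$$M_\psi:\mathbb R^{C_N}\to\mathbb C^N,\qquad (M_\psi b)_i=\sum_{j\ne i}b_{ij}\chi(\psi_{ij}),\qquad b_{ij}=b_{ji}.$$
Its cokernel consists of the $\xi\in\mathbb C^N$ with
$$\operatorname{Re}\big(\bar\xi_i\chi(\psi_{ij})+\bar\xi_j\chi(\psi_{ji})\big)=0\qquad(i\ne j).\tag{6}$$
Write $M_k(X)$ for this map when $\psi_{ij}=k\theta_{ij}$.

**Lemma 2.1.** *Suppose $\langle K_{k,p}\rangle_X=0$. If $k=0$, or if $M_k$ has constant rank near $X$, then $K_{k,p}$ is persistent.*

*Proof.* Consider the map $p\mapsto(\sum_jp(t_{ij})z_{ij}^k)_i$ on polynomials up to a sufficiently large fixed degree. For $k\ge1$, interpolation shows that it has the rank of $M_k$. For $k=0$ it is onto $\mathbb R^N$, since the incidence matrix of the complete graph has rank $N$. Its null space therefore varies continuously with $Y$. Project $p$ orthogonally onto this null space. □

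The next lemma is Whitney's argument for line graphs [14].

**Lemma 2.2.** *Let $Z$ have distinct inner products. If $Y$ has at least five points and each of its triples is congruent to a triple of $Z$, then $Y$ is congruent to a subset of $Z$.*

*Proof.* Matching inner products sends pairs of $Y$ to pairs of $Z$, and triangles to triangles. The pairs containing $i$ go to at least four distinct, mutually intersecting pairs. These share a point $\pi(i)$. The map $\pi$ is injective, because the three sides of a triangle have no common point. Hence $\{i,j\}$ goes to $\{\pi(i),\pi(j)\}$, and the Gram matrices agree. □

## 3. Generic configurations and designs

**3.1. Independent angles.** A *spurious triple* of $Z$ is a multiset $F$ of three pairs of indices that are not the three sides of a triangle. Let $\Delta_F$ be the value of $\Delta$ at the corresponding inner products. When $\Delta_F>0$, these inner products define a spherical triangle. Its angles are the *spurious angles* of $F$. We list one for each distinct pair in $F$, namely the opposite angle.

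Call $Z$ *generic* if it satisfies two conditions.

- Its inner products are distinct, any three of its points are linearly independent, and every $\Delta_F$ is nonzero.
- There is no nontrivial integer relation
$$\sum_{i\ne j}n_{ij}\theta_{ij}+\sum_{\theta\text{ spurious}}n_\theta\theta\in2\pi\mathbb Z\quad\text{with}\quad\sum_jn_{ij}=0\text{ for every }i.\tag{7}$$

These conditions pass to subconfigurations.

A connected real analytic submanifold of $(\mathbb S^2)^n$ is *$s$-flexible* if its projection to any set of at most $s$ points is a surjective submersion. The whole space is flexible, and products of $s$-flexible manifolds are $s$-flexible.

**Lemma 3.1.** *Almost every point of a $12$-flexible manifold $\mathcal M$ is generic.*

*Proof.* The first condition fails only on zero sets of nonzero analytic functions. We treat the second in three steps.

*Signs.* We claim that $\Delta_F$, and $\Delta_F\Delta_{F'}$ for $F\ne F'$, take negative values on $\mathcal M$. At most twelve points are involved, so we may work on $(\mathbb S^2)^n$. As a polynomial in its distinct inner products, $\Delta_F$ is one of
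$$\Delta(u,v,t),\qquad(1-t)(1+t-2u^2),\qquad(1-u)^2(1+2u).$$
At a zero with entries in $(-1,1)$, all partial derivatives are nonzero. For the first polynomial, this follows from $(u-vt)^2=(1-v^2)(1-t^2)-\Delta$.

The pairs of $F$ form a forest. Placing points one at a time, we find a configuration in which these pairs have inner product $-1/2$ and any three points are independent. There, in any nontrivial relation $\sum c_e\,dt_e=0$, each vertex of the supporting graph has degree at least three. In particular $\Delta_F=0$ and $d\Delta_F\ne0$, so $\Delta_F$ changes sign.

Suppose that $\Delta_F\Delta_{F'}\ge0$ everywhere and that $F'$ contains a pair outside $F$. Then $\Delta_{F'}$ vanishes on the local hypersurface $\Delta_F=0$, so $d\Delta_{F'}$ is a multiple of $d\Delta_F$. This is a nontrivial relation on at most six pairs, so its support is the complete graph on four vertices. As neither triple is a triangle, we may write $F=\{01,12,23\}$ and $F'=\{02,03,13\}$. But $x_0=x_2\perp x_1=x_3$ gives $\Delta_F\Delta_{F'}=-1$.

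Up to exchanging $F$ and $F'$, the only remaining case is $F=\{e,e,e'\}$, $F'=\{e,e',e'\}$. Here $t_e=0$ and $t_{e'}=9/10$ give a negative product.

*Spurious angles.* Suppose that (7) holds on a set of positive measure. Then it holds on a connected open set where the angles are analytic. Up to sign, each angle has the form $\arg(t-uv+\sqrt{-1}\sqrt\Delta)$. For a true triangle, the signed square root is the determinant of its three points. Differentiating (7) therefore gives
$$\alpha+\sum_F\gamma_F/\sqrt{\Delta_F}=0,\qquad\alpha=\sum n_{ij}\,d\theta_{ij},$$
where $\alpha$ and the $\gamma_F$ become analytic forms on $\mathcal M$ after multiplication by a power of $\prod(1-t_{ij}^2)$.

Consider the fraction field of the real analytic functions on $\mathcal M$. By the sign claim, $1$ and the $\Delta_F$ lie in distinct square classes of this field. Their square roots are therefore linearly independent over it. Evaluating on analytic vector fields, for instance projections of constant fields, gives $\alpha=0$ and $\gamma_F=0$.

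The distinct side lengths of $F$ vary independently, and the angles of a spherical triangle determine its sides smoothly. Thus the spurious angles of $F$ have independent differentials, and all $n_\theta$ vanish.

*True angles.* Fix $i\ne j$ and a sign. By flexibility, $\mathcal M$ contains a configuration with $x_j=\pm x_i$ and no other equal or antipodal pair. Near it, take a small loop in $\mathcal M$ on which $x_i$ is fixed and $x_j$ circles $\pm x_i$ once.

Only $\theta_{ij}$ and $\theta_{ji}$ wind along this loop, and each winds once. They wind in the same direction for the plus sign. For the minus sign they wind in opposite directions, because the two tangent planes have opposite orientations. Integrating $\alpha=0$ gives $n_{ij}\pm n_{ji}=0$, so $n_{ij}=0$.

There are countably many relations, and the lemma follows. □

**3.2. Flexible families of designs.** We use the theorem of Seymour and Zaslavsky [12] that designs of any given strength exist on $\mathbb S^2$ in every sufficiently large size. Repeated points are allowed in the next lemma.

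**Lemma 3.2.** *For each $m\ge1$ and all sufficiently large $N$, there is a $12$-flexible manifold $\mathcal M_N$ of $N$-point $m$-designs that is invariant under relabeling. At almost every point of $\mathcal M_N$, the maps $M_1,\dots,M_m$ have the largest ranks possible for $N$ points.*

*Proof.* Let $\kappa_k(n)$ be the least dimension of the cokernel of $M_k$ among $n$-point configurations. It is attained almost everywhere. At a generic configuration, $k(\theta_{i0}-\theta_{i1})\notin\pi\mathbb Z$, so a solution of (6) is determined by $\xi_0$ and $\xi_1$. Restriction of the cokernel to the first $s\ge2$ points is therefore injective, and $\kappa_k$ is nonincreasing.

Choose $s\ge12$ so that $\kappa_1,\dots,\kappa_m$ are constant from $s$ on. Almost every point of an $s$-flexible manifold is generic, and its first $s$ points attain $\kappa_k(s)$. By the same injectivity, the whole configuration attains $\kappa_k(N)$. It remains to construct an $s$-flexible manifold of designs.

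Choose $2m$-designs $Y_0,\dots,Y_s$ of total size $N$. Let $\mathcal U$ consist of all unions of independently rotated copies of these blocks, with all labelings. Each labeling gives a connected set. Two labelings that differ by a transposition between blocks give intersecting sets, since the two points can be made to coincide. Such transpositions generate all permutations, so $\mathcal U$ is connected. It projects onto the positions of any $s$ points, since these points can be put in different blocks.

An $m$-design is defined by the equations $\sum_iq(x_i)=0$, where $q$ has degree at most $m$ and mean zero. Let $\mathcal M'$ be the set of solutions at which these equations have surjective differential even after any $s$ points are frozen. This is an analytic manifold whose projections to $s$ points are submersions.

The manifold $\mathcal M'$ contains $\mathcal U$. Indeed, some block contains no frozen point. On that block the spherical gradient of a nonzero $q$ cannot vanish everywhere, because $\|\nabla q\|^2$ has degree at most $2m$ and positive mean. Take $\mathcal M_N$ to be the component of $\mathcal M'$ containing $\mathcal U$. □

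## 4. Recovery of the rank condition from the kernels

In Sections 4 and 5, a generic configuration is partitioned into one or more parts, each with at least three points. One part $X$ has $N\ge6$ points, and all other parts are smaller. Let $\mathcal B$ be the set of inner products that occur within parts.

A *false triple* is an element of $\mathcal B^3\cap D$, taken up to order, that is not a triple of $X$. It is either spurious or a triple of a smaller part.

For $Y$ near $X$, let $J_YG$ record the values and gradients of $G$ at the triples of $Y$. Let $V_Y$ be the space of all arrays of values and gradients such that the values sum to zero, and the derivatives along any infinitesimal motion of $Y$ sum to zero. Thus $J_YG\in V_Y$ means that $\langle G\rangle$ and its differential vanish at $Y$. The dimension of $V_Y$ is constant near $X$, since $Y\mapsto(t_{ij})$ has rank $2N-3$. By (3), every persistent kernel has $J_XK\in V_X$.

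**Proposition 4.1.** *For every $\mathbf v\in V_X$ there is a finite sum $\mathcal K$ of persistent kernels such that $J_X\mathcal K=\mathbf v$ and $\mathcal K<0$ at every false triple.*

**4.1. Prescribing the phases.** Call $(a,\psi)$ *admissible* if all $a_{ij}=a_{ji}$ are positive, $M_\psi a=0$, and at each $i$ the phases $\psi_{ij}$ are distinct modulo $\pi$.

Admissible pairs with $a\equiv1$ exist. If $N-1$ is odd, use the $(N-1)$st roots of unity at each point. Otherwise use the cube roots together with a generic rotation of the $(N-4)$th roots. When $a\equiv1$, we may permute or negate the phases independently at each point.

**Lemma 4.2.** *Let $(a,\psi)$ be admissible, and choose arbitrary phases $\psi_{ij}$ within the smaller parts. There are levels $k\to\infty$ and vectors $a^{(k)}\to a$ such that $M_k(X)$ is onto and $M_k(X)a^{(k)}=0$. Moreover, modulo $2\pi$,*
$$k(\theta_{ij}-\theta_{il})\to\psi_{ij}-\psi_{il}\ \text{ within each part},\qquad k\theta\to\pi\ \text{ for every spurious angle }\theta.$$

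*Proof.* Suppose first that $M_\psi$ is onto. Genericity and Kronecker's theorem give levels with the stated limits. After its rows are multiplied by unit complex numbers, $M_k(X)$ tends to $M_\psi$. Project $a$ onto its null space.

By a diagonal argument, it now suffices to show that surjectivity is dense in the manifold of $\psi$ for which $(a,\psi)$ is admissible. Otherwise there is a point near which $M_\psi$ has constant rank less than $2N$. Take a nonzero solution $\xi$ of (6) at this point. At most one $\xi_i$ vanishes, since two zeros would force all the others.

Any $b\in\ker M_\psi$ extends smoothly to nearby null vectors. Vary only the phases at $i$, differentiate $M_\psi b=0$, and pair with $\xi$. This gives
$$\sum_jb_{ij}\operatorname{Im}\big(\bar\xi_i\chi(\psi_{ij})\big)\dot\psi_{ij}=0\quad\text{whenever}\quad\sum_ja_{ij}\chi(\psi_{ij})\dot\psi_{ij}=0.$$
Hence there is $\mu_i\in\mathbb C$ with
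$$b_{ij}\operatorname{Im}\big(\bar\xi_i\chi(\psi_{ij})\big)=a_{ij}\operatorname{Im}\big(\bar\mu_i\chi(\psi_{ij})\big)\qquad(j\ne i).$$

Suppose $\xi_i\ne0$ and $b_{ij}=0$ for two values of $j$. Then $\mu_i=0$, so at most one $b_{ij}$ is nonzero. The equation $(M_\psi b)_i=0$ forces that one to vanish too.

Fix three points with $\xi_i\ne0$. If $b$ vanishes on their three pairs, the preceding rule makes it vanish on all pairs containing one of them, and then on all pairs. Thus $\dim\ker M_\psi\le3$. But this dimension is at least $C_N-2N+1\ge4$, because $N\ge6$. □

**4.2. Proof of Proposition 4.1.** Consider the convex cone of pairs $(J_X\mathcal K,(y_F)_F)$, where $\mathcal K$ is a sum of persistent kernels and $y_F\ge\mathcal K(F)$ for each false triple $F$. It suffices to prove that this cone is all of $V_X\times\prod_F\mathbb R$. A proper convex cone in a finite-dimensional space lies in a closed half-space. So suppose that
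$$\Lambda(K)=\sum_{T\subset X}\big(w_TK(T)+\tau_T\cdot\nabla K(T)\big)+\sum_F\varphi_FK(F),\qquad\varphi_F\ge0,$$
is nonnegative on all persistent kernels, where $T$ runs over the triples of $X$. We must show that $\tau$ comes from a motion of $X$, that $\varphi=0$, and that $w$ is constant.

We test $\Lambda$ on the kernels (4) supplied by Lemma 4.2, taking $a(t_{ij})=a_{ij}^{(k)}$ and $a=1$ at the other points of $\mathcal B$. By Hermite interpolation the derivatives $a'(t_{ij})$ are arbitrary. All these kernels are persistent by Lemma 2.1. In Steps 1–3 the admissible pair has $a\equiv1$, and we write
$$c_{i;jl}=\cos(\psi_{ij}-\psi_{il})+\frac1{N-2}.$$

*Step 1: each pair has a single displacement.* Let $\tau_{ij}^l$ be the component of $\tau_{ijl}$ on the pair $ij$. The value of $\Lambda$ is affine in $a'(t_{ij})$, so the coefficient of this variable vanishes. In the limit,
$$\sum_{l\ne i,j}\tau_{ij}^l(c_{i;jl}+c_{j;il})=0.$$
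Given $l\ne l'$, permute the phases at $i$ so that $c_{i;jl}\ne c_{i;jl'}$. Exchanging $\psi_{il}$ with $\psi_{il'}$ and subtracting gives $\tau_{ij}^l=\tau_{ij}^{l'}$. Call the common value $\tau_{ij}$.

*Step 2: the displacements come from a motion.* The signed angle $\theta_{ij}-\theta_{il}$ is locally a function of the three inner products of $ijl$. Let $\sigma_{i;jl}=-\sigma_{i;lj}$ be its derivative along $\tau_{ijl}$. Take $a'=0$, divide $\Lambda$ by $k$, and pass to the limit:
$$\sum_i\sum_{j<l}\sigma_{i;jl}\sin(\psi_{ij}-\psi_{il})\le0.$$
Negating all phases gives equality. Negating only those at $0$ shows that the term $i=0$ vanishes.

Let $H\subset\mathbb R^{N-1}$ be the hyperplane of vectors with sum zero. We have shown that the alternating form $\sigma_0$ annihilates all permutations of the nonzero element
$$(\cos\psi_{0j})_j\wedge(\sin\psi_{0j})_j\in\textstyle\bigwedge^2H.$$
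This representation of the symmetric group is irreducible. Hence $\sigma_0$ vanishes on $H\times H$, which means that $\sigma_{0;jl}=s_j-s_l$ for some numbers $s_j$.

Fix $x_0$ and move each $x_j$ with $\dot t_{0j}=\tau_{0j}$ and $\dot\theta_{0j}=s_j$. On the triangle $0jl$, this motion agrees with $\tau$ on two sides and on the included angle. Thus $\dot t_{jl}=\tau_{jl}$ for all pairs. The gradient part of $\Lambda$ therefore vanishes on $V_X$, and we may delete it.

*Step 3: false triples have no weight.* In a smaller part with $n$ points, use the $(n-1)$st roots of unity at each point. In every part, permute the phases at each point independently and uniformly at random.

The unit vectors at a point sum to zero. In a part with $n$ points, the mean of $\cos(\psi_{ij}-\psi_{il})$ is therefore $-1/(n-2)$. The mean limiting contribution of a corner to (4) is thus
$$0,\qquad\frac1{N-2}-\frac1{n-2}<0,\qquad\frac1{N-2}-1<0,$$
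for a triple of $X$, a triple of a smaller part, and a spurious triple, respectively. Since $\Lambda\ge0$, all $\varphi_F$ vanish.

The remaining quantity $\sum_i\sum_{j<l}w_{ijl}c_{i;jl}$ is nonnegative and has mean zero, so it always vanishes. Its terms for different $i$ are independent and have mean zero. Hence each of them always vanishes.

*Step 4: true triples have equal weights.* For fixed $i$, the array $(c_{i;jl})_{j\ne l}$ is nonzero and symmetric, with zero row sums. The space of such arrays is the irreducible representation of the symmetric group with partition $(N-3,2)$. Its orthogonal complement consists of the arrays $(p_j+p_l)$. By Step 3, $w_{ijl}=p_{i;j}+p_{i;l}$.

It follows that $w_{ijl}-w_{ijl'}$ is independent of $j$ and, by symmetry, of $i$. These differences are additive in $l,l'$, so
$$w_{ijl}=w_0+q_i+q_j+q_l,\qquad\sum_iq_i=0.$$

Now take any admissible $(a,\psi)$. Using $M_\psi a=0$, the limiting value of $\Lambda$ on (4) is
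$$-\Big(\frac12+\frac1{N-2}\Big)\sum_{i<j}(q_i+q_j)a_{ij}^2.$$
Indeed, $w_0$ contributes zero, the cosine terms contribute $-3/2$ times the displayed sum, and the square terms contribute $1-1/(N-2)$ times it.

This value is nonnegative, and it vanishes at $a\equiv1$. Every $a$ near $1$ belongs to an admissible pair, by the implicit function theorem applied to the phases at each point. Differentiating in $a_{ij}$ gives $q_i+q_j=0$ for all pairs. Hence $q=0$. □

## 5. Exact certificates on an open set of potentials

A *well* for $\mathcal B$ is a polynomial $g\ge0$ on $[-1,1]$ whose zero set there is $\mathcal B$, with $g''>0$ on $\mathcal B$.

We use the following case of [9, Theorem 2.3]; see also [11]. Suppose that a polynomial is nonnegative on $D$ and has finitely many zeros there, each with $\Delta>0$ and positive definite Hessian. Then it belongs to the archimedean quadratic module generated by $1-u^2$, $1-v^2$, $1-t^2$ and $\Delta$. If the polynomial is symmetric, averaging gives the representation required in Section 1.3.

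**Proposition 5.1** (Stability). *Let $P$ be positive definite of degree at most $m$, and let $g$ be a well for $\mathcal B$. If $m\ge1$, assume that $X$ is an $m$-design and that $M_1,\dots,M_m$ have constant rank near $X$. There are neighborhoods $\mathcal N$ of $P+g$ in $C^2[-1,1]$ and $\mathcal O$ of $X$ such that, for every $f\in\mathcal N$:*

1. *$N$ is exact for $f$, and there is a minimizer in $\mathcal O$;*
2. *every critical point of $E_f$ in $\mathcal O$ is a global minimizer.*

*Proof.* By (5), $\bar P=E_P(X)/C_N+\mathcal K^P$, where $\mathcal K^P$ is a sum of kernels of levels at most $m$. Since $X$ is a design, each summand has total zero at $X$. Each is therefore persistent by Lemma 2.1.

Choose a basis $(\mathbf v_s)$ of $V_X$. Proposition 4.1 gives sums $\mathcal K_s^\pm$ with jets $\pm\mathbf v_s$ that are negative at all false triples. Put $\mathcal K^0=\sum_s(\mathcal K_s^++\mathcal K_s^-)$, so that $J_X\mathcal K^0=0$. A subscript $Y$ will denote continuation to a nearby configuration.

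*Positivity.* The zeros of $\bar g$ in $D$ are the triples of $X$ and the false triples. Around the ordered triples of $X$, choose disjoint closed balls in $D\cap\{\Delta>0\}$ on which $\bar g$ has positive definite Hessian. Since $\mathcal K^0<0$ near the false triples, we can fix $\varepsilon>0$ such that $W_0=\bar g-\varepsilon\mathcal K^0$ has positive definite Hessian on these balls and is positive on $D$ outside their interiors. Both properties are open in $C^2$.

*Correction.* Let $h$ be a polynomial close to $P+g$ in $C^2$, and let $Y$ be a critical point of $E_h$ near $X$. Put
$$G=\bar h-E_h(Y)/C_N-\mathcal K_Y^P-\varepsilon\mathcal K_Y^0.$$
Then $J_YG\in V_Y$. As $(h,Y)\to(P+g,X)$, we have $G\to W_0$ in $C^2$ and $J_YG\to0$. The vectors $J_Y\mathcal K_{s,Y}^+$ remain a basis of $V_Y$. Hence there are numbers $\mu_s\to0$ for which
$$W=G-\sum_s\mu_s\mathcal K_{s,Y}^+$$
has $J_YW=0$.

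For $(h,Y)$ sufficiently close to $(P+g,X)$, we have $|\mu_s|<\varepsilon$, and $W$ inherits both properties of $W_0$. By strict convexity on the balls, $W\ge0$ on $D$, with zeros exactly at the triples of $Y$. Thus
$$\bar h-\frac{E_h(Y)}{C_N}=\mathcal K_Y^P+\sum_s\big((\varepsilon+\mu_s)\mathcal K_{s,Y}^++\varepsilon\mathcal K_{s,Y}^-\big)+W\tag{8}$$
is a certificate. The cited theorem writes $W$ as a weighted sum of squares.

*General potentials.* Let $f$ be close to $P+g$, and let $Y$ be a critical point of $E_f$ near $X$. Fix a small $\delta>0$. Approximate $f-\delta\omega_Y$ in $C^2$ by a polynomial $h$ with the same values and first derivatives at the inner products of $Y$. Since $\omega_Y$ has exactly double zeros, a sufficiently good approximation has error at most $\delta\omega_Y$ pointwise. Then $h\le f$, the point $Y$ is critical for $E_h$, and (8) certifies $E_N^*(f)=E_f(Y)$.

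Any other minimizer, even one with repeated points, has $W=0$ on all its triples. It is congruent to $Y$ by Lemma 2.2. Since $Y$ spans $\mathbb R^3$ and has distinct inner products, it has no symmetry.

Finally, $X$ minimizes the energy of $P+g$, and by the above it does so uniquely up to congruence. By compactness, every sufficiently close $f$ has a minimizer near $X$. This supplies the required critical point. □

**Lemma 5.2** (Failure of the two-point bound). *Each $f\in\mathcal N$ can be changed by an arbitrarily small polynomial of degree less than $2C_N$ so that the following holds. There is a finite combination $\ell$ of point evaluations in $(-1,1)$ such that $\ell(f)<E_N^*(f)$ and $U_2(\,\cdot\,,N)\le\ell$ on all potentials.*

*Proof.* Almost every configuration has $S_l>0$ for all $l\ge1$. Choose such a $Y$ very close to the minimizer of $f$ in $\mathcal O$. The differential $dE_f(Y)$ is small and annihilates rotations, so it is a combination of the $dt_{ij}$ with small coefficients. A small Hermite correction of $f$ makes $Y$ critical, and can also ensure that $f(t_e)>f(t_{e'})$ for two pairs $e,e'$. By Proposition 5.1, $Y$ is now the minimizer.

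Since $L_l(t)\to0$ for $|t|<1$, we have $S_l(Y)\to N$. Choose $0<\delta<1$ with $S_l(Y)\ge4\delta$ for all $l\ge1$, and put
$$\ell(h)=E_h(Y)-\delta h(t_e)+\delta h(t_{e'}).$$
This functional is positive, and it satisfies $\ell(1)=C_N$ and $\ell(L_l)\ge-N/2$. It therefore dominates $U_2$, while $\ell(f)<E_f(Y)$. □

*Proof of Theorem 1.2.* Almost every $X$ is generic by Lemma 3.1. Apply Proposition 5.1 with a single part, $m=0$, $P=0$ and $g=\omega_X$. The last assertion follows from Lemma 5.2, because $\ell$ and $E_N^*$ are continuous on $C^2[-1,1]$. □

## 6. Positive duality gaps

The three-point bound cannot distinguish an integer number of designs from a fractional number. This gives the second half of Theorem 1.1.

**Proposition 6.1.** *Let $P=\sum_{l\le m}c_lL_l$ be positive definite, with $c_1>0$. Let $n$ be sufficiently large and put $b=\lfloor n/2\rfloor$. There is a finite set $\mathcal B\subset(-1,1)$ with the following property. For each $N\in[n,n^2]$ not divisible by $b$, some combination $\ell_N$ of evaluations on $\mathcal B$ dominates $U_3(\,\cdot\,,N)$ and satisfies*
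$$\ell_N(P+g)<E_N^*(P+g)$$
*for every well $g$ for $\mathcal B$.*

*Proof.* Choose $M$ with $Mb>n^2$. Take a generic $Z\in(\mathcal M_b)^M$, so that $Z$ is a union of $M$ blocks, each an $m$-design. Let $\mathcal B$ consist of all inner products of $Z$.

We may assume that no subset of $Z$ that splits a block has vector sum zero. Indeed, this sum is analytic on $(\mathcal M_b)^M$. It is not identically zero, because it changes when we exchange two distinct points of the split block, one inside the subset and one outside.

*The true minimum.* Suppose that $E_{P+g}(Y)=B_N(P)$. By (2), $Y$ has vector sum zero and all its inner products lie in $\mathcal B$.

No triple of $Y$ is spurious. Otherwise, adding a fourth point gives a relation $\pm\theta_1\pm\theta_2\pm\theta_3\in2\pi\mathbb Z$ among three angles at one point, with $\theta_1$ spurious. By genericity $\theta_1$ must cancel another term. The remaining angle lies in $(0,\pi)$, which is impossible.

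By Lemma 2.2, $Y$ is congruent to a subset of $Z$. This subset splits a block because $b\nmid N$, a contradiction. Compactness now gives $E_N^*(P+g)>B_N(P)$.

*The relaxation.* Put $\nu=N/b$, so that $2\le\nu\le M$. For a set $I$ of at most three indices meeting $\beta$ blocks, define
$$\pi(I)=\frac{\nu(\nu-1)\cdots(\nu-\beta+1)}{M(M-1)\cdots(M-\beta+1)}\ge0.$$
Then $\pi(\emptyset)=1$, and $\sum_j\pi(I\cup\{j\})=N\pi(I)$ for $|I|\le2$. These are the counting identities behind (3). Put $\ell_N(h)=\sum_{i<j}\pi(ij)h(t_{ij})$. Summing over the triples of $Z$ gives
$$\sum_T\pi(T)\bar h(T)=\frac{N-2}3\ell_N(h),\qquad\ell_N(1)=C_N,$$
$$\sum_T\pi(T)K_{k,p}(T)=\frac{N-2}6\sum_{i,j,l}\pi(\{i,j,l\})\,p(t_{ij})p(t_{il})\operatorname{Re}(z_{ij}^k\bar z_{il}^{\,k}).$$

The last sum is nonnegative. To see this, fix $i$. The matrix $\pi(\{i,j,l\})/\pi(\{i\})$ depends only on the blocks of $j$ and $l$. Put
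$$\mu=\frac{\nu-1}{M-1},\qquad\mu'=\mu\,\frac{\nu-2}{M-2}\le\mu.$$
With the block of $i$ listed first, the matrix indexed by blocks is
$$yy^T+(\mu-\mu')\begin{pmatrix}0&0\\0&\Pi\end{pmatrix},\qquad y=(1,\mu,\dots,\mu)^T,$$
where $\Pi$ is the orthogonal projection onto vectors with sum zero. This matrix is positive semidefinite.

Summing (1) with the weights $\pi$ therefore gives $U\le\ell_N(h)\le\ell_N(f)$. Finally, each block is a design, so
$$N+2\ell_N(L_l)=\sum_{i,j}\pi(\{i,j\})L_l(t_{ij})=0\qquad(1\le l\le m).$$
Hence $\ell_N(P+g)=B_N(P)$. □

## 7. Typical potentials

**7.1. Approximation.**

**Lemma 7.1.**

1. *Positive definite polynomials with $c_1>0$ are dense in $\mathcal F$. In $\mathcal R_r$ they may be chosen with derivatives of orders $1,\dots,r$ strictly positive on $[-1,1]$.*
2. *Every nonempty finite $\mathcal B\subset(-1,1)$ has a well whose Legendre coefficients are all positive up to its degree.*
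3. *Let $f_0\in\mathcal F$ be a polynomial, $t_0<1$ and $\delta>0$. For every $f\in\mathcal F$ sufficiently near $f_0$, there is $\tilde f\in C^2[-1,1]$ with $\tilde f\le f$, with $\tilde f=f$ on $[-1,t_0]$, and with $\|\tilde f-f_0\|_{C^2}<\delta$.*

*Proof.* Put $\beta_d(t)=(d+1)((1+t)/2)^d$. Its derivatives are nonnegative on $[-1,1]$, and it tends to zero smoothly on compact subsets of $[-1,1)$. For $l\le d$, its $l$th Legendre coefficient is
$$(2l+1)\frac{d!\,(d+1)!}{(d-l)!\,(d+l+1)!}.$$
This is positive and tends to $2l+1$. Hence adding $\lambda\beta_d$ to a given polynomial makes all coefficients up to degree $d$ positive, provided that $\lambda$ and then $d$ are large.

(1) In $\mathcal P$, truncate the Legendre series and add a small multiple of $t$. In $\mathcal R_r$, replace $f$ by $f(t-\varepsilon(1+t))+\varepsilon\exp(t)$, approximate this function in $C^\infty[-1,1]$ by a polynomial, and add $\lambda\beta_d$.

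(2) Let $H_d$ be the Hermite interpolant of $\beta_d$ with double nodes at $\mathcal B$. Then $H_d\to0$, and Hermite's remainder formula gives $H_d\le\beta_d$ on $[-1,1]$. Take
$$g(t)=\prod_{\alpha\in\mathcal B}(t-\alpha)^2+\lambda\big(\beta_d(t)-H_d(t)\big).$$

(3) In $\mathcal P$, take $\tilde f=f$. In $\mathcal R_r$, fix a smooth cutoff $0\le\eta\le1$ that equals $1$ on $[-1,t_0]$ and vanishes near $1$, and a small $\varepsilon>0$. Since $f$ is nondecreasing, closeness to $f_0$ on a large enough compact interval implies $f\ge f_0-\varepsilon$ on all of $[-1,1)$. Take $\tilde f=\eta f+(1-\eta)(f_0-\varepsilon)$. □

**7.2. Proof of Theorem 1.1.** We show that every nonempty open subset of $\mathcal F$ contains, for every sufficiently large $n$, nonempty open sets of each of two kinds:

- (a) every $N\in[n,n^2]$ is exact, and $U_2<E_N^*$;
- (b) $U_3<E_N^*$ for every $N\in[n,n^2]$ not divisible by $\lfloor n/2\rfloor$.

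Choose $P$ in the given open set by Lemma 7.1(1), and let $m$ be its degree. All wells below are taken from Lemma 7.1(2), so adding small positive multiples of them keeps us in that open set.

For (a), apply Lemmas 3.1 and 3.2 to $\prod_{N=n}^{n^2}\mathcal M_N$. We obtain $m$-designs $X_n,\dots,X_{n^2}$ whose union is generic. At each of them, $M_1,\dots,M_m$ have maximal rank, and hence locally constant rank. Let $\mathcal B_N$ consist of the inner products within the parts $X_n,\dots,X_N$, and let $g_N$ be a well for $\mathcal B_N$.

For any positive coefficients, $\sum_{j\ge N}\varepsilon_jg_j$ is also a well for $\mathcal B_N$. Proposition 5.1, applied to these parts with $X=X_N$, gives a neighborhood $\mathcal N_N$ of $P+\sum_{j\ge N}\varepsilon_jg_j$. Choose $\varepsilon_{n^2},\dots,\varepsilon_n$ in this order, each small enough to stay in all neighborhoods already obtained. The resulting polynomial lies in every $\mathcal N_N$.

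Next apply Lemma 5.2 for each $N$ in turn, with corrections small enough to preserve all earlier conditions. The potential stays in $\mathcal R_r$ because its derivative inequalities are strict. It stays in $\mathcal P$ because its Legendre coefficients of degrees $1,\dots,2C_{n^2}$ are positive. Call the resulting polynomial $f_0$.

Choose $t_0<1$ above all inner products occurring in the neighborhoods $\mathcal O$ of the $X_N$. For $f$ near $f_0$, the function $\tilde f$ of Lemma 7.1(3) lies in every $\mathcal N_N$. Its minimizers are then the unique minimizers for $f$, and its certificates are certificates for $f$. The two-point gaps persist, because $E_N^*(f)=E_N^*(\tilde f)$ is close to $E_N^*(f_0)$ and the functionals $\ell$ are continuous on $\mathcal F$. This proves (a).

For (b), take $f_0=P+\varepsilon g$, where $g$ is a well for the set in Proposition 6.1. Each $\ell_N$ is continuous on $\mathcal F$, and $E_N^*$ is lower semicontinuous at $f_0$ by Lemma 7.1(3). The finitely many strict inequalities therefore hold on a neighborhood of $f_0$.

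For each $n_1$, the union of the open sets of kind (a) with $n\ge n_1$ is thus dense and open. The same holds for kind (b). By Baire's theorem, the intersection of all these unions is a dense $G_\delta$ set. Each of its members satisfies (a) for infinitely many $n$ and (b) for infinitely many $n$. Either condition covers $n^2-O(n)$ of the first $n^2$ integers, so both upper densities equal one. □

## 8. Concluding remarks

Neither large size nor lack of symmetry prevents an exact three-point certificate. For a typical potential, long ranges of exact cases alternate with long ranges in which almost every case has a gap.

*Scope.* Theorem 1.1 concerns Baire category. The topology of $\mathcal R_r$ does not control the rate of growth at $t=1$, and $r$ is finite, so we make no claim about the Coulomb potential or about completely monotonic potentials. The theorem does show that a proof of eventual failure for the Thomson problem cannot extend to a neighborhood of the Coulomb potential in $\mathcal R_r$. Our gaps refer to certificates on the full domain $D$, without a separation cutoff.

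*What is special to the two-sphere.* The circle kernels $\cos k\theta$ do not decay as $k$ grows, which is why Kronecker's theorem applies. Their analogues in higher dimensions tend to zero at interior angles, so a different argument would be needed there.

*Toward effective certificates.* We give no bound on the degree of (8). It would be interesting to know whether a degree polynomial in $N$ suffices for most configurations in Theorem 1.2, and whether Schwartz's five-point minimizer [13] or other symmetric configurations admit stable three-point certificates for suitably designed potentials beyond the two-point range.
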